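\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}

\title{Eigenvalues of polynomials in unitary Brownian motions: a determinant approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a self-adjoint polynomial in independent Brownian motions on $U(d)$, taken at arbitrary finite or infinite times, and in deterministic matrices whose norms are at most a power of $d$. The Hermitian Jacobi process is an example. We prove that, with high probability and up to a shift of the argument by any prescribed negative power of $d$, the eigenvalue counting function differs from its free counterpart by $O(\log d)$ on the whole real line. This order is optimal, and no regularity or stability assumption is needed. For a non self-adjoint polynomial with fixed coefficients in a fixed matrix algebra, taken at fixed positive times, we prove that the eigenvalues converge to the Brown measure, with an error $O(\log d)$ on smooth linear statistics at every polynomial scale. The proofs rely on a flow of scalar matrices along which the difference of the random and the free log-determinants is a martingale.
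\end{abstract}

\maketitle
\tableofcontents

\section{Introduction, reminder and main results}

\subsection{Unitary Brownian motions and the Jacobi process}
Let $\Tr$ be the usual trace and let $\tau = \Tr/d$ on $M_d := M_d(\C)$. The Brownian motion on the unitary group $U(d)$ solves
\begin{equation*}
\dd U_t = i\, \dd H_t\, U_t - \tfrac12 U_t\, \dd t, \qquad U_0 = 1,
\end{equation*}
where the Hermitian Brownian motion $H$ is normalized by
\begin{equation}\label{Ito}
\dd H\, A\, \dd H = \tau(A)\, \dd t, \qquad \Tr(A\, \dd H)\Tr(B\, \dd H) = \tau(AB)\, \dd t.
\end{equation}
Its large size limit is Biane's free unitary Brownian motion $(u_t)_{t \geq 0}$, which has free stationary increments and moments (\cite{Bia})
\begin{equation}\label{Mom}
\tau(u_t^r) = e^{-rt/2}\sum_{l=0}^{r-1}\frac{(-rt)^l}{l!}\,\frac1r\binom{r}{l+1}, \qquad r \geq 1.
\end{equation}
It solves the same equation driven by a semicircular Brownian motion $(w_t)$, and the norm inequality for free stochastic integrals (\cite{BS}) gives $\|u_t - 1 - iw_t\| = O(t)$ as $t \to 0$. We write $U_\infty$ and $u_\infty$ for Haar unitaries.

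Given two orthogonal projections $p \leq q$, the Hermitian Jacobi process is $pU_tqU_t^*p$ and its limit is the free Jacobi process (\cite{Dem}). In \cite{DH1}, Demni and Hamdi pass from the former to the latter through an exact formula for the expected moments. The summands in the $r$-th normalized moment have order $d^{r-1}$, and the limit is found, for each fixed $r$, once they have cancelled. One would like to know how close the two spectra are at finite size, and to know it for the related models in which no such formula is available. These include the liberated sums $A + U_tBU_t^*$ (\cite{Voi}, \cite{BL}), and two non normal matrices whose limits were studied by the same authors: the corner $pU_tp$ (\cite{DH2}) and the sum of independent unitary Brownian motions (\cite{DH3}). We address this question for polynomials in general.

\subsection{Polynomials and their free counterparts}
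A \emph{polynomial} is a finite expression
\begin{equation}\label{Poly}
Q = \mathsf{a} + \sum_{\alpha} A_{\alpha,0}\, v_{\alpha,1} A_{\alpha,1}\cdots v_{\alpha,l_\alpha}A_{\alpha,l_\alpha}, \qquad l_\alpha \geq 1,
\end{equation}
where the coefficients $\mathsf a, A_{\alpha,i} \in M_d$ are deterministic and each letter $v_{\alpha,i}$ is one of $k$ unitary variables or its inverse. Its \emph{length} is $m = \sum_\alpha l_\alpha \geq 1$, and we may assume $k \leq m$. We denote by $R$ the largest operator norm of a coefficient. A \emph{self-adjoint polynomial} of length $m$ is one of the form $P = Q+Q^*$. This is no restriction, since one may take $Q = P/2$.

Let $U^1,\dots,U^k$ be independent Brownian motions on $U(d)$. Let $(\mathcal A,\tau)$ be a tracial $W^*$-probability space containing $M_d$ and free unitary Brownian motions $u^1,\dots,u^k$ which are free from each other and from $M_d$. Given times $t_1,\dots,t_k \in [0,\infty]$, we write $Q(U)$ and $Q(u)$ for the values of $Q$ at $(U^j_{t_j})_j$ and at $(u^j_{t_j})_j$. Both have the same coefficients, so that no convergence of the deterministic matrices has to be assumed.

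\subsection{Local laws}
For general self-adjoint polynomials, the known comparisons between $P(U)$ and $P(u)$ include strong convergence (\cite{CDK}) and, for Haar unitaries, estimates for smooth test functions (\cite{Par}). For polynomials in GUE matrices, Banna and Mai obtained rates in the Kolmogorov distance with an exponent depending on the degree (\cite{BM}).

Estimates near the scale of the eigenvalue spacing are known for particular models or under additional assumptions. Bao, Erd\H{o}s and Schnelli treated $A + U_\infty BU_\infty^*$ in the bulk and at regular edges, with an error $d^{\eps}$ on the counting function (\cite{BES1}, \cite{BES2}, \cite{BES3}). Products were treated in \cite{DJ}, and the matrix $U_t$ itself in \cite{AL}. Erd\H{o}s, Kr\"uger and Nemish proved bulk local laws for polynomials in Wigner matrices, provided that the Dyson equation of a linearization has a bounded and stable solution (\cite{EKN}). Such stability conditions have to be checked for each model, and they degenerate at the singularities of the spectrum.

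For non normal matrices, the expected limit of the eigenvalue distribution is the Brown measure. This is established in the single ring theorem (\cite{GKZ}, \cite{RV}), which has a local version in the bulk (\cite{BES4}), and for sums of Haar unitaries (\cite{BD}). Quadratic polynomials in Ginibre matrices were treated in \cite{CGH}, and arbitrary polynomials in GUE matrices in the recent work \cite{CKMYZ}.

\subsection{Main results}
For a self-adjoint polynomial $P$ and $\Im z > 0$, set
\begin{equation*}
\Psi(z) := \Tr\log(z - P(U)) - d\,\tau[\log(z-P(u))],
\end{equation*}
with the principal logarithm.

\begin{teo}\label{Main}
For every $m$ there is a constant $C = C(m)$ with the following property. For every size $d$, all times $t_j \in [0,\infty]$, every self-adjoint polynomial of length $m$, and all $z, \beta \in \C$ with $\Im z > 0$,
\begin{equation*}
\E\big|e^{\beta\Psi(z)}\big| \leq \Big[d\Big(2+R+\frac{1}{\Im z}\Big)\Big]^{C(1+|\beta|^2)}.
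\end{equation*}
\end{teo}

The imaginary part of $\Psi$ counts eigenvalues. Let $F_d$ and $F$ be the distribution functions of the spectral measures of $P(U)$ and $P(u)$ with respect to $\tau$.

\begin{teo}\label{Rigid}
For all $m$ and $D \geq 1$ there is a constant $C = C(m,D)$ with the following property. Let $d \geq 2$, let $t_j \in [0,\infty]$ and let $P$ be a self-adjoint polynomial of length $m$ with $R \leq d^D$. Then, with probability at least $1-d^{-D}$,
\begin{equation}\label{RigidEq}
F(x-d^{-D}) - C\frac{\log d}{d} \leq F_d(x) \leq F(x+d^{-D}) + C\frac{\log d}{d} \qquad \textrm{for all } x \in \mathbb R.
\end{equation}
The same holds if some of the variables are replaced by independent GUE matrices in $P(U)$ and by free semicircular elements in $P(u)$.
\end{teo}

Edges, cusps and atoms are thus covered by the same estimate as the bulk. The order $\log d$ cannot be improved, since it is attained by a single GUE matrix (\cite{CFLW}). When $F$ is H\"older continuous uniformly in $d$, \eqref{RigidEq} bounds the Kolmogorov distance by $O(\log d/d)$. By Theorem 1.1 in \cite{BM}, this applies to every non constant self-adjoint polynomial in GUE matrices with fixed scalar coefficients. In general, an integration by parts turns \eqref{RigidEq} into
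\begin{equation*}
\big|\tau[f(P(U))] - \tau[f(P(u))]\big| \leq C\frac{\log d}{d}\|f'\|_{L^1} + 2d^{-D}\|f'\|_{L^\infty}, \qquad f \in C^1(\mathbb R).
\end{equation*}
The choice $f(x) = (z-x)^{-1}$ gives a local law with error $O(\log d/(d\,\Im z))$ whenever $\Im z \geq d^{1-D}$. For the Jacobi process, the moments of all orders up to $d^{D-1}$ are simultaneously within $O(\log d/d)$ of the free ones, whatever the time and the ranks.

We now turn to non normal matrices. The Brown measure of $a \in \mathcal A$ is the compactly supported probability measure $\nu$ such that $\int \log|z-w|\,\nu(\dd w) = \tau[\log|z-a|]$ for all $z \in \C$. When $d$ is a multiple of $d_0$, we embed $M_{d_0}$ in $M_d$ by $A \mapsto A\otimes 1$.

\begin{teo}\label{Brown}
Fix $d_0$, a polynomial $Q$ with coefficients in $M_{d_0}$, times $t_j \in (0,\infty]$ and $D \geq 1$. Let $\nu$ be the Brown measure of $Q(u)$ and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $Q(U)$. There is a constant $C$ such that for every multiple $d \geq C$ of $d_0$, with probability at least $1-d^{-D}$,
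\begin{equation*}
\Big|\sum_{i=1}^d\varphi(\lambda_i) - d\int\varphi\,\dd\nu\Big| \leq C\log d\,\|\Delta\varphi\|_{L^1} + d^{-D}\|\Delta\varphi\|_{L^2}
\end{equation*}
for all $\varphi \in C^2(\C)$ supported in $\{|z| \leq D\}$. In particular, the empirical eigenvalue distribution of $Q(U)$ converges weakly to $\nu$ almost surely.
\end{teo}

Since $\|\Delta\varphi\|_{L^1}$ is invariant under dilations, this is a local law around every point, and it is informative as soon as $d\int\varphi\,\dd\nu$ is large compared with $\log d$. It applies to every polynomial with scalar coefficients in Haar unitaries and their inverses, to $U^1_t+\dots+U^k_t$, and to the corner $pU_tp$ when $\tau(p)$ is a fixed rational number. To the best of our knowledge, the three theorems are new in this generality already when all the times are infinite.

The method of characteristics is familiar in the study of matrix Brownian motions (\cite{HL}, \cite{SW}, \cite{AL}), and so are Hamilton--Jacobi equations for free log-determinants (\cite{DHK}) and linearization (\cite{HT}, \cite{And}). For a general polynomial, the variable $z$ alone does not give a closed equation. We replace it by a matrix $g$ of bounded size which is expansive for an indefinite Hermitian form, in the sense of Potapov (\cite{Pot}). We move $g$ with the \emph{average} of the random and the free velocities, as one does when proving uniqueness for a quadratic first order equation. The drift then vanishes exactly, so that no stability analysis is needed. The main point is that the quadratic variation, the displacement of $g$ and the Jacobian of the flow are all controlled by the decrease of one determinant.

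The paper is organized as follows. Section two treats linear pencils, for which the estimate depends neither on $d$ nor on the coefficients. Theorems \ref{Main} and \ref{Rigid} are deduced from it in section three. In section four we bound the least singular value of a pencil, and in section five we prove Theorem \ref{Brown}. The last section lists some remaining questions.

\section{The case of linear pencils}\label{Pencils}
Let $\{1,\dots,n\} = I_1\sqcup\dots\sqcup I_k$, let $n_j = |I_j|$ and let $e_j \in M_n$ be the coordinate projection associated with $I_j$. Denote by $\mathcal D \subset M_n$ the algebra of block diagonal matrices, that is, the commutant of the $e_j$. In this section the times are finite and $C$ denotes constants depending only on $n$. We set
\begin{equation*}
\theta := \max_j t_j, \quad \bt := \sum_j t_je_j, \quad \bU_s := \sum_j e_j\otimes U^j_{st_j}, \quad \bU_s^\circ := \sum_j e_j\otimes u^j_{st_j}, \qquad 0 \leq s \leq 1.
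\end{equation*}
The superscript $\circ$ always refers to the free model. Note that $\bt$, $\bU_s$ and $\bU_s^\circ$ commute with $\mathcal D$.

Fix $J \in \mathcal D$ with $J = J^* = J^{-1}$, and deterministic $X,Y \in M_n\otimes M_d$ such that
\begin{equation}\label{Hyp}
Y^*JY \geq X^*JX, \qquad X^*X+Y^*Y > 0.
\end{equation}
For an invertible $g \in \mathcal D$, put
\begin{equation*}
N := g^*Jg - J, \qquad M := J - (g^*)^{-1}Jg^{-1}, \qquad \textrm{so that } N = g^*Mg.
\end{equation*}
Let $\mathcal S$ be the open set of invertible $g \in \mathcal D$ for which $N > 0$, and consider the pencils
\begin{equation*}
T_s(g) := X + g\bU_sY, \qquad T_s^\circ(g) := X+g\bU_s^\circ Y.
\end{equation*}
They are invertible for $g \in \mathcal S$. Indeed, if $T$ is either of them and $N \geq c > 0$, then \eqref{Hyp} gives
\begin{equation*}
(T-X)^*J(T-X) - X^*JX \geq c\,Y^*Y.
\end{equation*}
A sequence of unit vectors $x$ with $Tx \to 0$ would therefore satisfy $Yx \to 0$ and then $Xx \to 0$, contrary to \eqref{Hyp}. So $T$ is bounded below, which in a finite von Neumann algebra implies that it is invertible.

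We shall use the logarithmic increment of a norm continuous path $(T_s)$ of invertible elements of $M_n(\mathcal A)$ (see \cite{HS}). It is defined, for any fine enough subdivision, by
\begin{equation*}
\ell(T) := \sum_i(\Tr\otimes\tau)\log\big(T_{s_{i+1}}T_{s_i}^{-1}\big).
\end{equation*}
Since $(\Tr\otimes\tau)\log$ is additive near the identity and invariant under conjugation, $\ell$ is invariant under homotopies with fixed ends and is additive under pointwise products. For a block triangular path, it is the sum of the increments of the diagonal blocks. For a path in $M_n\otimes M_d$, the number $d\,\ell(T)$ is the increment of a continuous branch of $\log\det T_s$. We set
\begin{equation*}
\Psi_s(g) := d\,\ell\big((T_\sigma(g))_{0\leq\sigma\leq s}\big) - d\,\ell\big((T^\circ_\sigma(g))_{0\leq\sigma\leq s}\big).
\end{equation*}
This is a holomorphic function of $g \in \mathcal S$, and $\Psi_0 = 0$.

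\begin{pro}\label{PencilPro}
Assume \eqref{Hyp}, let $0 < \eps \leq 1/10$ and put $L := \theta + \log(1/\eps)$. Then, for every $\beta \in \C$,
\begin{equation*}
\E\big|e^{\beta\Psi_1(1+\eps J)}\big| \leq e^{C(1+|\beta|^2)L}.
\end{equation*}
\end{pro}

The proof has three steps:
\begin{enumerate}
\item Derive from \eqref{Hyp} an inequality which plays the role of the Ward identity for resolvents.
\item Define a random flow on $\mathcal S$ along which $\Psi$ is a local martingale.
\item Bound the trajectories which end near $1+\eps J$, and integrate over their starting points.
\end{enumerate}

\subsection{First step}
Let $E: M_n(\mathcal A)\to\mathcal D$ apply $\tau$ to each entry and delete the off-diagonal blocks. It is a positive $\mathcal D$-bimodule map. For $g \in \mathcal S$ and $0 \leq s \leq 1$, define
\begin{equation*}
\Pi := g\bU_sY\,T_s(g)^{-1} = 1 - XT_s(g)^{-1}, \qquad S := E(\Pi), \qquad \pi_j := \sum_{a\in I_j}\Pi_{aa},
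\end{equation*}
and define $\Pi^\circ, S^\circ, \pi_j^\circ$ in the same way. Set
\begin{equation*}
K := \tfrac12(S+S^\circ-1), \quad W := JK+K^*J, \quad \omega := \Tr(\bt M^{-1}W), \quad \kappa := \|M^{1/2}\bt KM^{-1/2}\|_{\rm HS}.
\end{equation*}

\begin{lem}\label{Ward}
We have $W \geq 0$ and
\begin{equation*}
\sum_jt_j\,\tau\big(|\pi_j|^2+|\pi_j^\circ|^2\big) \leq 2n\omega, \qquad \kappa \leq \sqrt{\theta\omega}+\theta\sqrt n.
\end{equation*}
\end{lem}

\begin{proof}
Since $1-\Pi = XT^{-1}$ and $g^{-1}\Pi = \bU_sYT^{-1}$, the first inequality in \eqref{Hyp} gives $(1-\Pi)^*J(1-\Pi) \leq \Pi^*(J-M)\Pi$. Hence
\begin{equation*}
J\Pi+\Pi^*J-J = \Pi^*J\Pi-(1-\Pi)^*J(1-\Pi) \geq \Pi^*M\Pi,
\end{equation*}
and likewise for $\Pi^\circ$. We apply $E$ and average the two inequalities. Writing $\tilde Z = M^{1/2}ZM^{-1/2}$, we get
\begin{equation*}
2M^{-1/2}WM^{-1/2} \geq E\big(|\tilde\Pi|^2+|\tilde\Pi^\circ|^2\big) \geq 0.
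\end{equation*}
Taking the trace against $\bt$ yields
\begin{equation*}
\sum_jt_j\sum_{a,b\in I_j}\tau\big(|\tilde\Pi_{ab}|^2+|\tilde\Pi^\circ_{ab}|^2\big) \leq 2\omega.
\end{equation*}
As $M$ is block diagonal with scalar entries, $\pi_j = \sum_{a\in I_j}\tilde\Pi_{aa}$, and the first bound follows from the Cauchy--Schwarz inequality. Since $\tilde S_{ab} = \tau(\tilde\Pi_{ab})$ for $a,b \in I_j$, we also get $\|\bt\tilde S\|_{\rm HS}^2+\|\bt\tilde S^\circ\|_{\rm HS}^2 \leq 2\theta\omega$, whence the second bound.
\end{proof}

\subsection{Second step}
Consider the differential equation on $\mathcal S$
\begin{equation}\label{Flow}
\dot g_s = -\bt\,K_s(g_s)\,g_s.
\end{equation}
For every realization of the Brownian paths, the vector field is jointly continuous and is holomorphic in $g$. The maximal solution issued from a deterministic point $g_0$ is adapted to the Brownian filtration. We write $\dd\bU_s = (i\,\dd\mathbf H_s-\frac12\bt\,\dd s)\bU_s$ with $\mathbf H = \sum_j\sqrt{t_j}\,e_j\otimes H^j$, where the $H^j$ are independent and satisfy \eqref{Ito}.

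\begin{lem}\label{Mart}
During the lifetime of the solution,
\begin{equation*}
\Psi_s(g_s) = i\sum_j\sqrt{t_j}\int_0^s\Tr(\pi_j\,\dd H^j).
\end{equation*}
In particular, $\Re[\beta\Psi_s(g_s)]$ is a local martingale whose bracket is at most $2n|\beta|^2\int_0^s\omega$.
\end{lem}

\begin{proof}
For $T = T_s(g_s)$ we have $\dd T\,T^{-1} = (i\,\dd\mathbf H-\frac12\bt\,\dd s+\dot gg^{-1}\dd s)\Pi$, and \eqref{Ito} gives $\dd\mathbf H\,\Pi\,\dd\mathbf H = \bt S\,\dd s$. By It\^o's formula,
\begin{equation}\label{Drift}
\dd\log\det T = i\sum_j\sqrt{t_j}\Tr(\pi_j\,\dd H^j)+d\,\Tr\Big[\tfrac12\bt(S^2-S)+\dot gg^{-1}S\Big]\dd s.
\end{equation}
We claim that the free pencil obeys the same formula, with $S^\circ$ in place of $S$ and without the first sum. The term involving $\dot g$ is immediate. For fixed $g$ and small $h > 0$,
\begin{equation*}
T^\circ_{s+h}(T^\circ_s)^{-1} = 1+\Xi\,\Pi^\circ, \qquad \Xi = \sum_je_j\otimes(v_j-1),
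\end{equation*}
where the increments $v_j$ are free from each other and from the entries of $\Pi^\circ$. We have $\|\Xi\| = O(\sqrt h)$, and \eqref{Mom} gives $\tau(v_j-1) = -t_jh/2+O(h^2)$ and $\tau((v_j-1)^2) = -t_jh+O(h^2)$. By freeness,
\begin{equation*}
(\Tr\otimes\tau)(\Xi\,\Pi^\circ) = -\tfrac h2\Tr(\bt S^\circ)+O(h^2), \qquad (\Tr\otimes\tau)\big((\Xi\,\Pi^\circ)^2\big) = -h\Tr\big(\bt(S^\circ)^2\big)+O(h^2).
\end{equation*}
The logarithmic increment therefore has the right derivative $\frac12\Tr[\bt((S^\circ)^2-S^\circ)]$ in $s$. This derivative is continuous in $(s,g)$, which proves the claim.

Since $T_0(g) = T_0^\circ(g)$, homotopy invariance shows that $\Psi_s(g_s)$ is $d$ times the difference of the increments of $T_\sigma(g_\sigma)$ and $T^\circ_\sigma(g_\sigma)$ over $[0,s]$. As $\bt$ is central in $\mathcal D$, its drift is
\begin{equation*}
d\,\Tr\big[(\bt K+\dot gg^{-1})(S-S^\circ)\big],
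\end{equation*}
which vanishes by \eqref{Flow}. The bound on the bracket follows from \eqref{Ito} and Lemma \ref{Ward}.
\end{proof}

\subsection{Third step}
Let $\mathcal B \subset \mathcal D$ be the open Hilbert--Schmidt ball with center $1+\eps J$ and radius $\eps/4$. On $\mathcal B$ we have $\|g^{\pm1}\| \leq 2$ and $\eps \leq N \leq 3\eps$, hence $\eps/4 \leq M \leq 12\eps$. The next lemma holds for every realization of the Brownian paths.

\begin{lem}\label{Traj}
Every $g_1 \in \mathcal B$ is the endpoint of a unique solution of \eqref{Flow} defined on $[0,1]$. This solution satisfies
\begin{equation*}
\int_0^1\omega \leq CL, \qquad \|g_0\| \leq e^{CL},
\end{equation*}
and the real Jacobian of the map $g_0 \mapsto g_1$ at its starting point is at most $e^{CL}$.
\end{lem}

\begin{proof}
Consider a solution on $[s,1]$ ending at $g_1$, and put $\Omega = \int_s^1\omega$. From \eqref{Flow},
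\begin{equation}\label{NM}
\dot N = -g^*\bt Wg, \qquad \dot M = \bt(-W+K^*M+MK).
\end{equation}
In particular $N$ decreases, and $\Omega = \log\det N_s-\log\det N_1$.

To bound $\det N_s$ from above, we compare it with $\det(N-iJ)$, which varies more slowly. Put
\begin{equation*}
\hat J = N^{-1/2}JN^{-1/2}, \qquad \hat K = N^{1/2}g^{-1}\bt KgN^{-1/2}.
\end{equation*}
The matrix $\hat J$ is Hermitian, so that $|\det(N-iJ)| \geq \det N$. The matrix $M^{1/2}gN^{-1/2}$ is unitary, so that $\|\hat K\|_{\rm HS} = \kappa$. Using $g^*Jg = N+J$, we rewrite the first equation in \eqref{NM} as
\begin{equation*}
N^{-1/2}\dot NN^{-1/2} = -(1+\hat J)\hat K-\hat K^*(1+\hat J).
\end{equation*}
Since $|1+x| \leq \sqrt2\,|1-ix|$ for real $x$, it follows that
\begin{equation*}
\Big|\frac{\dd}{\dd s}\log\det(N-iJ)\Big| = \Big|\Tr\Big[(1+\hat J)(1-i\hat J)^{-1}(\hat K+\hat K^*)\Big]\Big| \leq 3\sqrt n\,\kappa.
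\end{equation*}
Lemma \ref{Ward} gives $\int_s^1\kappa \leq \sqrt{\theta\Omega}+\theta\sqrt n$. Consequently,
\begin{equation*}
\Omega \leq \log\frac{|\det(N_1-iJ)|}{\det N_1}+3\sqrt{n\theta\Omega}+3n\theta.
\end{equation*}
The first term is at most $n\log(2/\eps)$. Hence $\Omega \leq CL$, and then $\int_s^1\kappa \leq CL$.

Next, \eqref{NM} and $W \geq 0$ imply
\begin{equation*}
\|N^{-1/2}\dot NN^{-1/2}\| \leq \omega, \qquad \|M^{-1/2}\dot MM^{-1/2}\| \leq \omega+2\kappa.
\end{equation*}
By Gronwall's lemma, $N_s^{\pm1}$ and $M_s^{\pm1}$ have norm at most $e^{CL}$. So do $g_s^{\pm1}$, because $N = g^*Mg$. The solution thus stays in a fixed compact subset of $\mathcal S$, and it extends to $s = 0$.

It remains to bound the divergence. The derivative of $\Pi$ in the direction $\xi g$, where $\xi \in \mathcal D$, is $(1-\Pi)\xi\Pi$. The linear map $\xi \mapsto \bt E[(1-\Pi)\xi\Pi]$ on $\mathcal D$ has trace
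\begin{equation*}
\sum_jt_j\sum_{a,b\in I_j}\tau\big((1-\Pi)_{aa}\Pi_{bb}\big) = \sum_jt_j\,\tau\big((n_j-\pi_j)\pi_j\big).
\end{equation*}
The complex divergence of the vector field in \eqref{Flow} is therefore
\begin{equation*}
-\frac12\sum_jt_j\,\tau\Big[(n_j-\pi_j)\pi_j+(n_j-\pi_j^\circ)\pi_j^\circ+n_j(\pi_j+\pi_j^\circ-n_j)\Big].
\end{equation*}
By Lemma \ref{Ward}, its modulus is at most $C(\omega+\theta)$. Liouville's formula ends the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PencilPro}]
For a deterministic $g_0 \in \mathcal S$, let $\mathcal G(g_0)$ be the event that the solution issued from $g_0$ lives on $[0,1]$ and ends in $\mathcal B$. On this event, the bracket in Lemma \ref{Mart} is at most $C|\beta|^2L$ at time one. The stochastic exponential of $\Re[\beta\Psi_s(g_s)]$, stopped on leaving a compact subset of $\mathcal S$, has expectation one. Exhausting $\mathcal S$ and using Fatou's lemma, we obtain
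\begin{equation*}
\E\Big[\big|e^{\beta\Psi_1(g_1)}\big|\mathbf 1_{\mathcal G(g_0)}\Big] \leq e^{C|\beta|^2L}.
\end{equation*}
On the other hand, the mean value property and the change of variables provided by Lemma \ref{Traj} give, pathwise,
\begin{equation*}
\big|e^{\beta\Psi_1(1+\eps J)}\big| \leq \frac{1}{\operatorname{vol}\mathcal B}\int_{\mathcal B}\big|e^{\beta\Psi_1(g)}\big|\,\dd g \leq \frac{e^{CL}}{\operatorname{vol}\mathcal B}\int_{g_0\in\mathcal S,\ \|g_0\|\leq e^{CL}}\big|e^{\beta\Psi_1(g_1)}\big|\mathbf 1_{\mathcal G(g_0)}\,\dd g_0.
\end{equation*}
Both $1/\operatorname{vol}\mathcal B$ and the volume of the last domain of integration are at most $e^{CL}$. The proposition follows by taking expectations.
\end{proof}

\section{The general case: proofs of Theorems \ref{Main} and \ref{Rigid}}
In the proof of Theorem \ref{Main}, constants depend only on $m$, and we write $\Lambda := d(2+R+1/\Im z)$.

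\subsection{Linearization}
Number the $m$ letters in \eqref{Poly} from left to right, and let $V$ be the diagonal matrix which they form. Define an $m\times m$ matrix $\mathsf n$, a row $\mathsf b$ and a column $\mathsf c$ over $M_d$ as follows. If the letters $i$ and $i+1$ belong to the same monomial, $\mathsf n_{i,i+1}$ is the coefficient between them. If the letter $i$ opens a monomial, $\mathsf b_i$ is the coefficient before it. If it closes a monomial, $\mathsf c_i$ is the coefficient after it. All other entries vanish. Then $\mathsf nV$ is nilpotent and
\begin{equation}\label{Real}
Q = \mathsf a+\mathsf bV(1-\mathsf nV)^{-1}\mathsf c = \mathsf a+\mathsf b(V^*-\mathsf n)^{-1}\mathsf c.
\end{equation}
It follows that $z-P = Z-\mathsf f\mathcal N^{-1}\mathsf f^*$, where
\begin{equation*}
Z = z-\mathsf a-\mathsf a^*, \qquad \mathsf f = (\mathsf b,\mathsf c^*), \qquad \mathcal N = \begin{pmatrix}0&V-\mathsf n^*\\V^*-\mathsf n&0\end{pmatrix}.
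\end{equation*}
The other Schur complement of $\left(\begin{smallmatrix}Z&\mathsf f\\ \mathsf f^*&\mathcal N\end{smallmatrix}\right)$ is
\begin{equation*}
\mathcal L := \mathcal N-\mathsf f^*Z^{-1}\mathsf f = \Gamma+\begin{pmatrix}0&V\\V^*&0\end{pmatrix},
\end{equation*}
where $\Gamma$ is deterministic, $\Im\Gamma \geq 0$ and $\|\Gamma\| \leq \Lambda^C$. Moreover,
\begin{equation}\label{Inv}
\|\mathcal L^{-1}\| = \|\mathcal N^{-1}+\mathcal N^{-1}\mathsf f^*(z-P)^{-1}\mathsf f\mathcal N^{-1}\| \leq \Lambda^C
\end{equation}
for all unitary values of the variables.

Assume for the moment that the times are finite, and let the variables run along $(U^j_{st_j})$ or $(u^j_{st_j})$ for $0 \leq s \leq 1$. By triangularity, $\ell(\mathcal N) = \ell(V)+\ell(V^*) = 0$. The two Schur factorizations then give $\ell(\mathcal L) = \ell(z-P)$. The latter is the increment of $\tau[\log(z-P)]$, since $z-P$ stays in the convex set of elements with imaginary part $\Im z$.

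We now conjugate $\mathcal L$ by the permutation which exchanges $i$ and $m+i$ whenever the $i$-th letter is an inverse. This preserves the form of $\mathcal L$ and the properties above, so we may assume that $V$ contains no inverse. Writing $\Gamma$ in $m\times m$ blocks, we have
\begin{equation*}
\begin{pmatrix}1&0\\0&V\end{pmatrix}\mathcal L = X+\begin{pmatrix}V&0\\0&V\end{pmatrix}Y, \qquad X = \begin{pmatrix}\Gamma_{11}&\Gamma_{12}\\1&0\end{pmatrix}, \quad Y = \begin{pmatrix}0&1\\\Gamma_{21}&\Gamma_{22}\end{pmatrix}.
\end{equation*}
This is a pencil $T_s(1)$ of size $n = 2m$, where $I_j$ consists of the indices $i$ and $m+i$ for which the $i$-th letter is the $j$-th variable. The matrix $J = \left(\begin{smallmatrix}0&-i\\i&0\end{smallmatrix}\right)$ belongs to $\mathcal D$, and a direct computation gives
\begin{equation*}
Y^*JY-X^*JX = 2\,\Im\Gamma \geq 0, \qquad X^*X+Y^*Y = 1+\Gamma^*\Gamma.
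\end{equation*}
Thus \eqref{Hyp} holds.

\subsection{Finite times}
Formula \eqref{Drift} and its free analogue, applied with $\Pi = 1$, show that $d\,\ell(V) = i\gamma$ in the matrix model, where $\gamma$ is a centered real Gaussian variable of variance at most $m^2\theta$, and that $\ell(V) = 0$ in the free model. Hence $\Psi(z) = \Psi_1(1)-i\gamma$.

By \eqref{Inv}, $\|\Pi\| \leq \Lambda^C$ at $g = 1$. Furthermore $T_s(1+\sigma J) = (1+\sigma J\Pi)T_s(1)$, and the same holds in the free model. If $\eps = \Lambda^{-C'}$ with $C'$ large enough, both pencils are therefore invertible for $0 \leq \sigma \leq \eps$, and homotopy invariance gives $|\Psi_1(1+\eps J)-\Psi_1(1)| \leq 1$. Proposition \ref{PencilPro} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{Finite}
\E\big|e^{\beta\Psi(z)}\big| \leq e^{C(1+|\beta|^2)(\theta+\log\Lambda)}.
\end{equation}

\subsection{Large times}
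It remains to remove $\theta$ from \eqref{Finite} and to allow infinite times. Put $t_j' = \min(t_j,\theta_0)$, where $\theta_0 = C_0\log\Lambda$ and $C_0$ is large.

The density of $U_t$ with respect to the Haar measure is $\sum_\lambda(\dim\lambda)e^{-tc(\lambda)/2}\chi_\lambda$. The sum runs over the signatures $\lambda_1 \geq \dots \geq \lambda_d$, and
\begin{equation*}
c(\lambda) = \frac1d\sum_i\lambda_i^2+\frac1d\sum_{l=1}^{d-1}(\lambda_l-\lambda_{l+1})\,l(d-l).
\end{equation*}
Let $\bar\lambda$ be the mean of the $\lambda_i$ and let $w = \sum_l(\lambda_l-\lambda_{l+1})\min(l,d-l)$. Then $c(\lambda) \geq \bar\lambda^2+w/2$. Also $\dim\lambda \leq d^w$, since up to a power of the determinant the representation embeds in a tensor product of exterior powers. The term indexed by $\lambda$ is thus at most $(d^2e^{-t/4})^we^{-t\bar\lambda^2/2}$ in modulus. Summing over $\lambda_d$ and over the gaps $\lambda_l-\lambda_{l+1}$, we find that the density lies in $[1/2,3/2]$ for $t \geq 12\log d+20$. Hence the law of $(U^j_{t_j})_j$ is at most $3^k$ times the law of $(U^j_{t_j'})_j$.

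On the free side, \eqref{Mom} gives $|\tau(u_t^r)| \leq e^{-rt/2}e^r(1+t)^r \leq e^{-rt/4}$ for $t \geq 20$. For $t \in [\theta_0,\infty]$, the spectral density of $u_t$ is therefore within $Ce^{-\theta_0/4}$ of the uniform one. By monotone rearrangement, we can realize $u^j_{t_j}$ and $u^j_{t_j'}$ as functions of the same Haar unitary, at distance at most $Ce^{-\theta_0/4}$ in norm. If $C_0$ is large enough, replacing $t_j$ by $t_j'$ changes $d\,\tau[\log(z-P(u))]$ by at most one. Applying \eqref{Finite} at the times $t_j'$ proves Theorem \ref{Main}. \qed

\subsection{Proof of Theorem \ref{Rigid}}
Constants now depend on $m$ and $D$. Put $\delta = d^{-D}/3$ and $\eta = \delta/d$. Both spectra lie in a deterministic interval $[-\rho,\rho]$ with $\rho \leq d^C$. We use Theorem \ref{Main} with $\beta = \pm i$, Markov's inequality and a union bound. With probability at least $1-d^{-D}$, we get $|\Im\Psi(x+i\eta)| \leq C\log d$ for all $x \in \delta\mathbb Z\cap[-\rho-1,\rho+1]$. For real $\lambda$,
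\begin{equation*}
\mathbf 1_{\{\lambda\leq x-\delta\}}-\frac1d \leq 1-\frac1\pi\arg(x+i\eta-\lambda) \leq \mathbf 1_{\{\lambda\leq x+\delta\}}+\frac1d.
\end{equation*}
Integrating against the two spectral measures gives $F_d(x-\delta) \leq F(x+\delta)+C\log d/d$ on the grid, and the same inequality with $F_d$ and $F$ exchanged. Monotonicity then gives \eqref{RigidEq}.

A GUE matrix may be realized as $G = H_h/\sqrt h$ for any $h > 0$, and we put $G' = (U_h-U_h^*)/(2i\sqrt h)$. The It\^o isometry gives $\E\,\tau|U_h-1-iH_h|^2 \leq Ch^2$, so that $\|G-G'\| \leq h^{1/4}$ outside an event of probability $Cd\sqrt h$. Also $\PP(\|G\| > d^{D+1}) \leq d^{-2D-1}$. The analogous difference in the free model has norm $O(\sqrt h)$. Take $h = d^{-A}$ with $A$ large in terms of $m$ and $D$, and substitute $G'$ for each GUE matrix $G$. We obtain a self-adjoint polynomial in unitary variables, of length at most $m2^m$, whose coefficients are bounded by a power of $d$. Outside the events above, the substitution changes $P(U)$ and $P(u)$ by at most $d^{-D}$ in norm. The last assertion follows from Weyl's inequality, after running the argument with a larger $D$. \qed

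\section{On the least singular value}
In this section the times $t_j \in (0,\infty]$ are fixed. We keep the notations $I_j,e_j,\mathcal D$ of section \ref{Pencils}, and we write $U_j = U^j_{t_j}$ and $\bU = \sum_je_j\otimes U_j$.

\begin{pro}\label{LSV}
Fix $n$, $d_0$ and $A \geq 1$. There is a constant $C$ such that for every multiple $d \geq C$ of $d_0$ and every $\Pi_0 \in M_n\otimes M_{d_0}$ with $\|\Pi_0\| \leq d^A$, the matrix $T = 1+(\bU-1)\Pi_0$ satisfies
\begin{equation*}
\PP\big(|\det T| \geq d^{-Ad}\ \textrm{ and }\ \|T^{-1}\| > d^C\big) \leq d^{-A}.
\end{equation*}
\end{pro}

The probabilistic input is a bound on logarithmic derivatives. It comes from local perturbations of the unitary matrices, a device used in \cite{RV}. Let $\mathcal P_n$ be the space of polynomials in the entries of $k$ complex $d\times d$ matrices which have degree at most $n$ on every line obtained by adding multiples of a rank one matrix to one of them. This space contains $\det T$ and is stable under partial derivatives.

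\begin{lem}\label{Der}
For all $r$ and $A$ there is a constant $C$ such that, for $d \geq 2$ and $G \in \mathcal P_n$, the following holds with probability at least $1-d^{-A}$: all partial derivatives of $G$ of order at most $r$ at $U = (U_1,\dots,U_k)$ have modulus at most $d^C|G(U)|$.
\end{lem}

\begin{proof}
By induction and a union bound, it suffices to treat $r = 1$. Fix $j$, a unit vector $v$ and $\lambda \geq 1$. Let $\mathcal Z$ be the set of $U$ at which the derivative of $G$ with respect to $U_j$, in the direction $vv^*U_j$, exceeds $\lambda|G(U)|$ in modulus. Let $U(\phi)$ be obtained by replacing $U_j$ with
\begin{equation*}
e^{i\phi vv^*}U_j = U_j+(e^{i\phi}-1)vv^*U_j.
\end{equation*}
Then $G(U(\phi)) = q(e^{i\phi})$ for a polynomial $q$ of degree at most $n$. If $U(\phi) \in \mathcal Z$, then $|q'| > \lambda|q|$ at $e^{i\phi}$, so that $q \neq 0$ and $e^{i\phi}$ is within $n/\lambda$ of a root of $q$. The set of such angles has measure at most $C/\lambda$.

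For finite $t_j$, the process $e^{i\phi svv^*/t_j}U^j_s$ is driven by a Hermitian Brownian motion with drift $\phi vv^*/t_j$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
\begin{equation*}
\PP(U \in \mathcal Z)^2 \leq e^{d\phi^2/t_j}\,\PP(U(\phi) \in \mathcal Z).
\end{equation*}
This also holds for $t_j = \infty$, by invariance. Averaging over $0 \leq \phi \leq d^{-1/2}$, we get $\PP(U \in \mathcal Z)^2 \leq C\sqrt d/\lambda$. By polarization, there are $d^2$ fixed projections $vv^*$ such that every matrix of norm one is a combination of them with coefficients $O(d)$. A union bound, with $\lambda$ a large power of $d$, ends the proof.
\end{proof}

The rest of the argument is algebraic. The reduction to irreducible pencils is standard (see e.g. \cite{KV}), and the use of the room available in large dimension is in the spirit of the blow-ups of \cite{IQS}. To avoid following exponents, we work in Robinson's field of asymptotic numbers (\cite{LR}).

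\begin{proof}[Proof of Proposition \ref{LSV}]
Suppose that the statement fails. For every integer $h \geq 2$, choose a size $d = d_h \geq h$ and a matrix $\Pi_0$ which violate it with $C = h$. All the objects below are sequences indexed by $h$, and all assertions are understood along a fixed non principal ultrafilter.

Call a sequence \emph{moderate} if its norm is at most $d^B$ for some constant $B$, and \emph{negligible} if its norm is at most $d^{-B}$ for every constant $B$. Let $\K$ be the quotient of the moderate scalar sequences by the negligible ones. It is a field. It is algebraically closed, because a monic polynomial with moderate coefficients has moderate roots. A subspace of $\K^n$ is called \emph{graded} if it is invariant under the $e_j$. By lifting a basis and applying the Gram--Schmidt process in each block, any flag of graded subspaces is carried to a flag of coordinate subspaces by a sequence of unitaries of $\mathcal D$.

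\smallskip
\emph{Reduction to an irreducible pencil.} Take a maximal flag of graded subspaces $\mathcal F$ such that $\mathcal F\otimes\K^{d_0}$ is invariant under $\Pi_0$. After conjugating by a unitary of $\mathcal D$, the matrix $\Pi_0$ differs negligibly from a deterministic block triangular matrix $\Pi_0' \in M_n\otimes M_{d_0}$. The pencil $T' = 1+(\bU-1)\Pi_0'$ is block triangular, and its diagonal blocks are pencils of the same type. It is almost surely invertible, since $\det T'$ is a polynomial equal to one at the identity and $U$ has a density.

We may therefore fix a value of $U$ in the event appearing in the proposition, such that $T'$ is invertible and the conclusion of Lemma \ref{Der} holds, with $r = n^2$ and a constant independent of $h$, for the determinant of each diagonal block. We shall show that each diagonal block has a moderate inverse. Then $(T')^{-1}$ is moderate, and so is $T^{-1}$ because $T-T'$ is negligible. This contradicts $\|T^{-1}\| > d^h$.

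As $\|T\| \leq d^{A+2}$ and $|\det T| \geq d^{-Ad}$, at most $(A+n(A+2))d/B$ singular values of $T$ are below $d^{-B}$. Choosing $B$ large, we see that at most $d/(4n^2d_0)$ singular values of $(T')^{-1}$ exceed $2d^B$. The same holds for the inverse of a diagonal block, which is a compression of $(T')^{-1}$.

From now on $T$, $\Pi_0$, $\bU$ and $n$ refer to one diagonal block. By maximality of the flag,
\begin{equation}\label{Irr}
(1-e)\Pi_0e \textrm{ is not negligible, for any orthogonal projection } e \in \mathcal D\setminus\{0,1\}.
\end{equation}
Put $\Pi = \bU\Pi_0T^{-1}$. Then
\begin{equation}\label{Tinv}
T^{-1} = 1-\Pi+\bU^*\Pi,
\end{equation}
so it suffices to prove that $\Pi$ is moderate.

\smallskip
\emph{Slices.} For $x,y \in \C^d$, define the slice $\Pi^{xy} := (x^*\Pi_{ab}y)_{a,b} \in M_n$. Let $\mathcal H_0 \subset \C^d$ be the orthogonal complement of all the components of those right singular vectors of $T^{-1}$ whose singular value exceeds $2d^B$. Its codimension is at most $d/(4nd_0)$, and $\Pi$ is moderate on $\C^n\otimes\mathcal H_0$.

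For a subspace $\mathcal H$ of bounded codimension in $\mathcal H_0$, let $\mathcal E(\mathcal H) \subset M_n(\K)$ be the span of the slices $\Pi^{xy}$ with $x,y$ unit vectors of $\mathcal H$. Choose $\mathcal H$ such that $\mathcal E := \mathcal E(\mathcal H)$ has minimal dimension. Then
\begin{equation}\label{Min}
\mathcal E(\mathcal H') = \mathcal E \quad \textrm{for every subspace } \mathcal H' \textrm{ of bounded codimension in } \mathcal H.
\end{equation}

We claim that $\mathcal E$ has no graded invariant subspace other than $0$ and $\K^n$. Otherwise, there is an orthogonal projection $e \in \mathcal D\setminus\{0,1\}$ such that, with $f = 1-e$, the compression of $f\Pi e$ to $\C^n\otimes\mathcal H$ is negligible. Let $\mathcal V$ be the space of vectors $v$ in the range of $e\otimes1$ such that both $v$ and $f\Pi v$ lie in $\C^n\otimes\mathcal H$. Its codimension in that range is at most $2n\operatorname{codim}\mathcal H < d/d_0$.

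The operator $f\Pi$ is negligible on $\mathcal V$. So are $fT^{-1}$, by \eqref{Tinv}, and $f\Pi_0T^{-1} = \bU^*f\Pi$. Since $T$ is moderate, $f$ and $f\Pi_0$ are negligible on $T^{-1}\mathcal V$. Hence $eT^{-1}\mathcal V$ has the same dimension as $\mathcal V$, and $f\Pi_0$ is negligible on it. But $\Pi_0$ has its entries in $M_{d_0}\otimes1$, so the largest singular value of $f\Pi_0e$ has multiplicity at least $d/d_0$. It is therefore negligible, contrary to \eqref{Irr}. The claim is proved.

By Burnside's theorem, $\mathcal E$ and the $e_j$ generate $M_n(\K)$. Counting dimensions, this algebra is spanned by the words $e_{j_1}B_1\cdots e_{j_l}B_le_{j_0}$ with $B_i \in \mathcal E$ and $0 \leq l < n^2$.

\smallskip
\emph{Isolating one word.} Let $\mu$ be the maximum of $\|\Pi^{xy}\|$ over all unit vectors of $\C^d$, attained at $(x_0,y_0)$. Then $\|\Pi\| \leq n\mu$, and we may assume $\mu > 0$. The class $B_0$ of $\Pi^{x_0y_0}/\mu$ is not zero, so there is a word as above with
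\begin{equation*}
\Tr(e_{j_0}B_0e_{j_1}B_1\cdots e_{j_l}B_l) \neq 0 \quad \textrm{in } \K.
\end{equation*}
This trace is linear in each $B_i$. For $i = 1,\dots,l$ in turn, we apply \eqref{Min} to
\begin{equation*}
\mathcal H' = \{v \in \mathcal H:\ \Pi^{x_{i'}v} = \Pi^{vy_{i'}} = 0 \textrm{ for all } i' < i\},
\end{equation*}
and replace $B_i$ by a slice $\Pi^{x_iy_i}$, with $x_i,y_i$ unit vectors of $\mathcal H'$, in such a way that the trace remains non zero. In the end $\Pi^{x_iy_{i'}} = 0$ for $i \neq i'$, and the number
\begin{equation*}
w := \Tr\big(e_{j_0}\Pi^{x_0y_0}e_{j_1}\Pi^{x_1y_1}\cdots e_{j_l}\Pi^{x_ly_l}\big)
\end{equation*}
is such that $w/\mu$ is not negligible.

Now let $\Xi = \sum_{i=0}^l\xi_i\,e_{j_i}\otimes y_{i-1}x_i^*$, where the $\xi_i$ are complex variables and the indices are taken modulo $l+1$. The vanishing of the mixed slices gives
\begin{equation*}
\Tr\big[(\Xi\Pi)^q\big] = 0 \quad (1 \leq q \leq l), \qquad \Tr\big[(\Xi\Pi)^{l+1}\big] = (l+1)\,\xi_0\cdots\xi_l\,w.
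\end{equation*}
So $(-1)^lw$ is the coefficient of $\xi_0\cdots\xi_l$ in $\det(1+\Xi\Pi)$. On the other hand, replacing $\bU$ by $(1+\Xi)\bU$ changes $T$ into $(1+\Xi\Pi)T$. Hence $(-1)^lw$ is a derivative of order $l+1$ of $\det T$, in directions of norm one, divided by $\det T$. It is moderate by our choice of $U$. It follows that $\mu$ is moderate, and so is $\Pi$.
\end{proof}

\section{Non normal polynomials: proof of Theorem \ref{Brown}}
Let $\mathbb D = \{|z| \leq D\}$ and let $\mathbb Q$ be the product of the Lebesgue measure on $\mathbb D$ with $\PP$. Put $A = 5D+6$. Constants may depend on $Q$, on the times and on $D$, and $d$ is a large multiple of $d_0$. By the definition of the Brown measure (Girko's formula),
\begin{equation}\label{Girko}
\sum_i\varphi(\lambda_i)-d\int\varphi\,\dd\nu = \frac1{2\pi}\int_{\mathbb D}\Phi\,\Delta\varphi, \qquad \Phi(z) := \log|\det(z-Q(U))|-d\,\tau[\log|z-Q(u)|].
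\end{equation}

\subsection{Small singular values of the matrix}
We claim that there is a constant $C_1$ such that
\begin{equation}\label{Res}
\mathbb Q\big(\|(z-Q(U))^{-1}\| > d^{C_1}\big) \leq Cd^{-A}.
\end{equation}
We may discard the points $z$ within distance $d^{-A}$ of the eigenvalues of the fixed matrices $\mathsf a$ and $Q(1)$, the latter being the value of $Q$ at the identity. With the notations of \eqref{Real}, put $Z = z-\mathsf a$ and $\mathcal L(U) = V^*-\mathsf n-\mathsf cZ^{-1}\mathsf b$. Schur's formulas read
\begin{equation*}
|\det\mathcal L(U)| = \frac{|\det(z-Q(U))|}{|\det Z|}, \qquad (z-Q(U))^{-1} = Z^{-1}+Z^{-1}\mathsf b\,\mathcal L(U)^{-1}\mathsf cZ^{-1}.
\end{equation*}
At the remaining points $z$, the norms of $Z^{-1}$ and of $\mathcal L(1)^{\pm1}$ are bounded by a fixed power of $d$.

Multiply on the left by $U_j$ each row of $\mathcal L(U)$ in which $V^*$ has the entry $U_j^{-1}$. The result has the form $X+\bU Y$, where $X,Y \in M_m\otimes M_{d_0}$ and $X+Y = \mathcal L(1)$. Then
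\begin{equation*}
T := (X+\bU Y)\mathcal L(1)^{-1} = 1+(\bU-1)Y\mathcal L(1)^{-1}, \qquad |\det T| = \frac{|\det(z-Q(U))|}{|\det(z-Q(1))|}.
\end{equation*}
By the inequality of arithmetic and geometric means, $|\det T|^{-1/d} \leq Cd^{-1}\sum_i|z-\lambda_i|^{-1}$, and the right-hand side has a bounded integral over $\mathbb D$. Thus $\mathbb Q(|\det T| < d^{-Ad}) \leq Cd^{-A}$. Proposition \ref{LSV}, applied with a larger value of $A$, now gives \eqref{Res}.

\subsection{Small singular values of the operator}
Let $P_z = (z-Q)^*(z-Q)$. For $z \in \mathbb D$, this is a self-adjoint polynomial of bounded length with bounded coefficients. The spectral measure $\nu_z$ of $P_z(u)$ does not depend on $d$.

Let $\mathcal O_d$ be the set of $z \in \mathbb D$ at which the event in \eqref{Res} has probability larger than $1/2$. Its area is at most $Cd^{-A}$. For $z \notin \mathcal O_d$, we have $P_z(U) \geq d^{-2C_1}$ with probability at least $1/2$. Theorem \ref{Rigid}, used with the exponent $b := 2C_1+1$, then gives
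\begin{equation*}
\nu_z([0,d^{-b}]) \leq C\frac{\log d}{d} \leq d^{-1/2}.
\end{equation*}
Let $\mathcal O$ be the union of the sets $\mathcal O_{d'}$ over the multiples $d' \geq d$ of $d_0$. Its area is at most $Cd^{1-A}$. For $z \notin \mathcal O$ we may use the last inequality at every such size $d'$, and we obtain
\begin{equation*}
\nu_z([0,x]) \leq 2x^{1/(2b)}, \qquad 0 < x \leq d^{-b}.
\end{equation*}
Splitting the following integral at $x = \sqrt\eta$, we deduce that
\begin{equation}\label{Hold}
\int\log\Big(1+\frac{\eta^2}{x^2}\Big)\nu_z(\dd x) \leq C\eta^{1/(8b)}, \qquad 0 < \eta \leq d^{-2b}, \quad z \notin \mathcal O.
\end{equation}

\subsection{End of the proof}
Take $\eta = d^{-8b}$, and let $\Psi^{(z)}$ be the function $\Psi$ associated with $P_z$. Then
\begin{equation*}
\Re\Psi^{(z)}(i\eta)-2\Phi(z) = \frac12\Tr\log\big(1+\eta^2P_z(U)^{-2}\big)-\frac d2\int\log\Big(1+\frac{\eta^2}{x^2}\Big)\nu_z(\dd x).
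\end{equation*}
By \eqref{Res} and \eqref{Hold}, the right-hand side is bounded outside a set of $\mathbb Q$-measure $Cd^{1-A}$. Theorem \ref{Main} with $\beta = \pm1$ therefore gives a constant $C_2$ such that
\begin{equation*}
\mathbb Q\big(|\Phi(z)| > C_2\log d\big) \leq Cd^{1-A}.
\end{equation*}
By Markov's inequality, with probability at least $1-d^{-D}$, the set of $z \in \mathbb D$ where $|\Phi(z)| > C_2\log d$ has area at most $Cd^{1+D-A} = Cd^{-4D-5}$. Since $\Phi/d$ is the difference of the logarithmic potentials of two probability measures supported in a fixed disc, $\|\Phi\|_{L^4(\mathbb D)} \leq Cd$. By H\"older's inequality, the exceptional set contributes at most $Cd^{-D-1/4}\|\Delta\varphi\|_{L^2}$ to \eqref{Girko}. Its complement contributes at most $C_2\log d\,\|\Delta\varphi\|_{L^1}$. This proves the estimate. The almost sure convergence follows from the Borel--Cantelli lemma, on taking $D \geq 2$ larger than a deterministic bound on $\|Q(U)\|$ and $\|Q(u)\|$. \qed

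\section{Further perspectives}
Theorem \ref{Rigid} allows $O(\log d)$ eigenvalues to lie away from the support of the free spectral measure, so it does not locate the extreme eigenvalues. Nor does it identify the best constant in front of $\log d$ for a given polynomial. It would also be interesting to decide whether the shift $d^{-D}$ in \eqref{RigidEq} can be removed without any regularity assumption on $F$.

In Theorem \ref{Brown}, the assumption that the coefficients lie in $M_{d_0}\otimes1$ is used in section four, to make $\Pi_0$ a matrix of fixed size whose singular values have multiplicities proportional to $d$. It is used again in section five, to make $\nu_z$ and the discarded eigenvalues independent of $d$. Theorem \ref{Main} needs no such assumption. The extension of Theorem \ref{Brown} to another class of coefficients thus reduces to proving \eqref{Res} and \eqref{Hold} for that class.

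\end{document}
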